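\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Feedback lockdowns in SIR models:\\ How far from optimal is holding the infected constant?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two simple rules for setting a lockdown are to stabilize the reproduction number and to stabilize the fraction of infected. Cianfanelli, Parise, Acemoglu, Como and Ozdaglar bounded their distance from the optimal control by quantities that must be evaluated for each choice of parameters. We determine the worst-case performance of both rules in the same setting: a growing SIR epidemic, fully effective lockdowns, affine lethality, and an infinite undiscounted horizon. With its best target, stabilizing the infected costs at most twice the optimum. In the limit of vanishing initial infection $i_0$, the factor drops to an explicit constant $\Lambda=1.2785\ldots$. Both constants are sharp. Stabilizing the reproduction number has no such guarantee. For small $i_0$ we compute its worst-case ratio over the cost weights exactly, and find that it is of order $1/i_0$.
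\end{abstract}

\section{Introduction}
A lockdown saves lives, but its economic cost is paid for as long as it stays in place. A standard way to study this trade-off is to control the SIR model \cite{km} under a cost that is linear in the lockdown and, because hospitals become congested, quadratic in the fraction of infected \cite{aal}. Such problems have been analyzed by dynamic programming \cite{cglz}, but we know of no closed-form solution. It is therefore useful to know how much is lost by following a simple rule.

Cianfanelli et al.\ \cite{cpaco} considered two rules: Policy A stabilizes the reproduction number, and Policy B stabilizes the fraction of infected until herd immunity. For an infinite horizon they computed the costs of both, together with a lower bound $C^*$ on the cost of controls that stop at herd immunity. Their Theorems 1 and 2 bound each optimality gap by the cost of the policy minus $C^*$. Evaluating these expressions for COVID-19 parameters, they found Policy B close to optimal and better than Policy A. The exact results that we know of concern other objectives. When the intervention cost is linear in the transmission rate, holding the infected constant is optimal under a hard cap on infections \cite{msw,afg}, also in certain models with behavioral feedback \cite{accfp}, and it minimizes the peak under a budget \cite{mr}. Total incidence under a budget is instead minimized by one lockdown of maximal intensity \cite{bl}. Costs linear in both the infected and the intervention, with a cap, are treated in \cite{fg}. To our knowledge, no guarantee uniform in the parameters is available for the problem of \cite{cpaco}. The bound $C^*$ cannot supply one, because it can be an arbitrarily small fraction of the optimal cost (Remark \ref{rem:compare}).

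We replace the two gap estimates of \cite{cpaco} by three sharp results, in which each policy uses its best target. First, Policy B costs at most twice the optimum (Theorem \ref{th:two}). Second, as the initial fraction of infected $i_0$ tends to zero, the best possible constant is
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{z\ge1}\ \frac{z^3+\frac32z^2-\frac12}{z^3+1+3\ln z}=1.2785\ldots
\end{equation}
(Theorem \ref{th:Lambda}). A non-asymptotic form of this bound covers the baseline calibration of \cite{cpaco}. Third, for small $i_0$ we find the exact worst-case ratio of Policy A over the cost weights, which is of order $1/i_0$. For fixed weights, its gain over doing nothing vanishes as $i_0\to0$ (Theorem \ref{th:A}). The benchmark is the optimum over all measurable controls, including those that act after herd immunity. As in the theoretical part of \cite{cpaco}, the horizon is infinite and undiscounted, lethality is affine, and a complete and fully effective lockdown is available. We also assume that the initial reproduction number exceeds one.

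\section{Model and problem formulation}
The fractions of susceptible and infected evolve as
\begin{equation}\label{eq:sir}
\dot s=-\beta(1-L)^2si,\qquad \dot i=\beta(1-L)^2si-\gamma i,
\end{equation}
where $\beta,\gamma>0$ and the lockdown $L:[0,\infty)\to[0,1]$ is measurable. The initial state satisfies $i_0>0$ and $s_0+i_0\le1$.

\subsection*{Reproduction number}
The uncontrolled reproduction number is $R=\beta s/\gamma$, and the controlled one is $(1-L)^2R$. Herd immunity is reached when $R=1$. Throughout the paper, $R_0:=\beta s_0/\gamma>1$.

\subsection*{Optimal control}
The cost of a control and the optimal cost are
\[
C(L)=\int_0^\infty\big[L+\kappa(\gamma_0+\gamma_1i)i\big]dt,\qquad C_{opt}=\inf_LC(L).
\]
The \emph{weights} $\kappa\gamma_0$ and $\kappa\gamma_1$ are nonnegative and not both zero.

We measure time in units of $1/\gamma$ and set $x=\beta s/\gamma$, $y=\beta i/\gamma$, $u=1-L$. Then $x_0=R_0$ and
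\begin{equation}\label{eq:xy}
\dot x=-u^2xy,\qquad \dot y=(u^2x-1)y,\qquad \gamma C=K+aI_1+bI_2,
\end{equation}
where $a=\kappa\gamma_0\gamma/\beta$, $b=\kappa\gamma_1(\gamma/\beta)^2$, and
\[
K=\int_0^\infty L\,dt,\qquad I_1=\int_0^\infty y\,dt,\qquad I_2=\int_0^\infty y^2dt.
\]
All values $x_0>1$, $y_0>0$ occur, by taking $\beta/\gamma\ge x_0+y_0$. A control is \emph{admissible} if $K<\infty$. We also define
\[
h(x)=x-1-\ln x,\qquad k(x)=(\sqrt x-1)^2,\qquad E=y+h(x).
\]
The quantity $E$ is the classical first integral of the uncontrolled model, and $E_0$, $E_\infty$ denote its initial and limiting values. For $e\ge0$, the solutions of $h(x)=e$ are written $1-w(e)\le1\le1+d(e)$.

\section{Two feedback policies}
Both policies are taken from \cite{cpaco}. We write $C_A(\rho^*)$ and $C_B(\iota^*)$ for the infima of their costs over the targets $\rho>0$ and $\iota>0$. Large targets give $L\equiv0$, whose cost we call $C_0$.

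\subsection{Policy A: a target for the reproduction number}
The lockdown is $L_\rho=1-\sqrt{\rho/x}$ while $x>\rho$, and zero afterwards. While it is active, $\dot x=-\rho y$ and $\dot y=(\rho-1)y$.

\subsection{Policy B: a target for the fraction of infected}
Let $m=\beta\iota/\gamma\in(0,E_0]$ be the rescaled target. The policy first brings $y$ to $m$, using $L=0$ if $y_0<m$ and $L=1$ if $y_0>m$. It then holds $y=m$ with $L=1-x^{-1/2}$ until $x=1$, and sets $L=0$ from then on. The holding phase starts at
\[
x_1=1+d(h_1),\qquad h_1=\min\{h(x_0),\,E_0-m\}.
\]
Thus $E_\infty=m$, and the phase curve is
\begin{equation}\label{eq:yB}
y_B(x)=\min\{m,\ h_1+m-h(x)\}\quad(1<x<x_0),\qquad y_B(x)=m-h(x)\quad(x\le1).
\end{equation}
We mark the costs of this policy by a superscript $B$. In the holding phase $\dot x=-m$, $L=k'(x)$ and $1-u^2=h'(x)$, so
\begin{equation}\label{eq:KB}
K^B=\frac{k(x_1)}m+\ln_+\frac{y_0}m\ \le\ V(m):=\int_0^\infty(1-u^2)\,dt=\frac{h_1}m+\ln_+\frac{y_0}m .
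\end{equation}
Both $K^B$ and $V$ decrease continuously from $\infty$ to $0$ as $m$ ranges over $(0,E_0]$.

\section{Results}
We first show that any control can be matched by Policy B in each of $K$, $I_1$ and $I_2$ separately, up to a constant factor. The target depends on the control only through $K$, so the weights play no role in this step. The performance guarantees are deduced in the second part of the section.

\subsection{Comparison with an arbitrary control}
Since $x$ is nonincreasing, $y$ is a function of $x$ outside a countable set. Integrals in $dx$ refer to this function. The next lemma collects familiar tools. Phase-plane formulations are used in \cite{msw,mr}, first integrals are followed along controlled trajectories in \cite{bdpv}, and a finite cost is shown to force herd immunity in \cite{bl,fg}.

\begin{lemma}[Costs in the phase plane]\label{lem:phase}
Under an admissible control, $E$ is nonincreasing, $E_\infty\ge E_0\exp(-2K)$, and $(x,y)\to(x_\infty,0)$ with $x_\infty=1-w(E_\infty)$. Moreover,
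\begin{gather}
I_1=y_0+x_0-1+w(E_\infty),\qquad I_2=\frac{y_0^2}2+\int_{x_\infty}^{x_0}y\,dx,\label{eq:I}\\
\int_{x_\infty}^1y\,dx\ge\int_0^{E_\infty}w(e)\,de,\label{eq:tail}\\
2K\ge\int_0^\infty(1-u^2)\,dt\ge\int_1^{x_0}\frac{h'(x)}y\,dx+\ln\frac{y_0}{E_\infty}.\label{eq:log}
\end{gather}
If $L=0$ after herd immunity, then \eqref{eq:tail} and the last inequality in \eqref{eq:log} are equalities.
\end{lemma}
\begin{proof}
Let $v=1-u^2\le2L$. By \eqref{eq:xy}, $\dot E=-vy\in[-vE,0]$, which gives the claims on $E$. Both $x$ and $x+y$ are nonincreasing and $\dot x+\dot y=-y$. Hence $y$ converges and is integrable, so $y\to0$ and $h(x_\infty)=E_\infty$. If $x\ge1$ at all times, then $\dot y\ge-vy$ keeps $y$ away from zero, a contradiction. So $x_\infty<1$.

Integrating $y=-\dot x-\dot y$ and $y^2=-y\dot x-y\dot y$ gives \eqref{eq:I}. The bound $y\ge E_\infty-h(x)$ gives \eqref{eq:tail}. For \eqref{eq:log}, integrate $v=-h'(x)\dot x/y-\dot y/y$ until $x=1$, where $y=E$, and integrate $v\ge-\dot E/E$ afterwards.
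\end{proof}

The proofs of the following five propositions are in the Appendix.

\begin{proposition}\label{pr:two}
Given an admissible control, choose $m$ with $V(m)=2K$. Then
\[
K^B\le2K,\qquad I_1^B\le2I_1,\qquad I_2^B\le2I_2.
\]
\end{proposition}

To improve the factor for early interventions, we extend the trajectory to $t<0$ with $L=0$. As $t\to-\infty$ it tends to $(X,0)$, where $X=1+d(E_0)$. Let $\hat I_j=\int_{-\infty}^\infty y^jdt$. As in \eqref{eq:I},
\begin{equation}\label{eq:hat}
\hat I_1=X-1+w(E_\infty),\qquad \hat I_2=\int_{x_\infty}^Xy\,dx .
\end{equation}
Define
\[
W(e)=\int_0^e\big[d(c)+w(c)\big]dc,\qquad J(e)=\sqrt{\tfrac89\,d(e)\,k(1+d(e))},\qquad\lambda=\tfrac{22}{23}.
\]
Without lockdown, $\hat I_2=W(E_0)$. The next inequality limits how far a given economic cost can reduce this value.

\begin{proposition}\label{pr:lower}
Every admissible control satisfies
\[
\frac{\lambda}{\hat I_2}\le\frac{1.012}{W(E_0)}+\frac K{J(E_0)^2}.
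\]
\end{proposition}

\begin{proposition}\label{pr:Lambda}
Given an admissible control with $\Lambda K\le k(x_0)/y_0$, choose $m\in[y_0,E_0]$ with $K^B=\Lambda K$. Then $\hat I_1^B\le\Lambda\hat I_1$ and $\hat I_2^B\le\Lambda\hat I_2$.
\end{proposition}

The matching examples have $R_0$ close to one. They compare Policy B with a single lockdown near the peak, the type of intervention that is known to minimize total incidence \cite{bl}.

\begin{proposition}\label{pr:sharp}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] For some parameters and initial state, $C_B(\iota^*)/C_{opt}>2-\delta$.
\item[(ii)] For some parameters and $s_0$, $\liminf_{i_0\to0}C_B(\iota^*)/C_{opt}>\Lambda-\delta$.
\end{enumerate}
Both statements remain true if $C_{opt}$ is restricted to controls that vanish after herd immunity.
\end{proposition}

For Policy A, let $\rho_0$ be the unique root in $(0,1)$ of $(1-\rho)(x_0-\rho)=\rho y_0$, and set
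\begin{equation}\label{eq:Omega}
\Omega:=\frac1{1-\rho_0}=1+\frac{x_0-\rho_0}{y_0}>1+\frac{s_0-\gamma/\beta}{i_0}.
\end{equation}
As $i_0\to0$ we have $\rho_0\to1$ and $\Omega\sim(s_0-\gamma/\beta)/i_0$.

\begin{proposition}\label{pr:A}
\begin{enumerate}
\item[(i)] Every admissible $L_\rho$ has $I_2\ge\Omega y_0^2/2$. The control $L_{\rho_0}$ has $K\le\Omega x_0/\rho_0$, $I_1=\Omega y_0$ and $I_2=\Omega y_0^2/2$.
\item[(ii)] Let $y_0\to0$ with $x_0$ fixed, and let $\rho$ depend on $y_0$. If the economic cost of $L_\rho$ stays bounded, then $E_0-E_\infty\to0$.
\end{enumerate}
\end{proposition}

\subsection{Performance guarantees}
In limits as $i_0\to0$, all other parameters are fixed, including $s_0<1$.

\begin{theorem}\label{th:two}
For all weights and all initial states with $R_0>1$ and $i_0>0$,
\[
C_B(\iota^*)\le2\,C_{opt}.
\]
No smaller constant has this property.
\end{theorem}
\begin{proof}
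Combine \eqref{eq:xy} with Propositions \ref{pr:two} and \ref{pr:sharp}(i).
\end{proof}

\begin{theorem}\label{th:Lambda}
Let $R_0>1$ and $\eta=\beta i_0/(\gamma(R_0-1)^2)$. If
\begin{equation}\label{eq:early}
C_B(\iota^*)\le\frac{(\sqrt{R_0}-1)^2}{\beta i_0},
\end{equation}
then
\[
\big(1-(\Lambda-1)\eta\big)\,C_B(\iota^*)\le\Lambda\,C_{opt}.
\]
In particular, for every $R_0>1$ and all weights,
\[
\limsup_{i_0\to0}\frac{C_B(\iota^*)}{C_{opt}}\le\Lambda,
\]
and no smaller constant has this property.
\end{theorem}
\begin{proof}
We may assume $(\Lambda-1)\eta<1$. Fix an admissible $L$. If $\Lambda K>k(x_0)/y_0$, then \eqref{eq:early} already gives $C_B(\iota^*)\le\Lambda C(L)$.

Otherwise take $m$ from Proposition \ref{pr:Lambda}. The difference $P_j=\hat I_j-I_j$ does not depend on the control. For $t<0$ we have $\dot y\ge(x_0-1)y$, so $P_j\le y_0^j/(x_0-1)$. Since $m\ge y_0$, \eqref{eq:yB} and \eqref{eq:I} give $I_j^B\ge y_0^{j-1}(x_0-1)$. Hence $P_j\le\eta I_j^B$, and
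\[
I_j^B\le\Lambda I_j+(\Lambda-1)P_j\le\Lambda I_j+(\Lambda-1)\eta I_j^B,\qquad j=1,2.
\]
Together with $K^B=\Lambda K$, this proves the inequality.

As $i_0\to0$, $\eta\to0$ and $C_B(\iota^*)\le C_0$ stays bounded, so \eqref{eq:early} eventually holds. Sharpness is Proposition \ref{pr:sharp}(ii).
\end{proof}

\begin{theorem}\label{th:A}
Fix $\beta,\gamma,s_0$ with $R_0>1$.
\begin{enumerate}
\item[(i)] For every $i_0>0$, the supremum of $C_A(\rho^*)/C_{opt}$ over the weights is at least $\Omega$. It equals $\Omega$ for all sufficiently small $i_0$.
\item[(ii)] For fixed weights, $C_A(\rho^*)/C_0\to1$ as $i_0\to0$. Hence $\limsup_{i_0\to0}C_B(\iota^*)/C_A(\rho^*)\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Proposition \ref{pr:A}(i) gives $\gamma C_A(\rho^*)\ge b\,\Omega y_0^2/2$. Policy B has finite $K^B$ and $I_2^B\le y_0^2/2+mx_0$. Letting $b\to\infty$ with $a$ fixed, and then $m\to0$, gives the lower bound.

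For the upper bound, take $y_0$ so small that $\rho_0\ge1/2$, and fix an admissible $L$. By \eqref{eq:I} it has $I_1\ge y_0$ and $I_2\ge y_0^2/2$. If $K\ge2x_0$, each of the three costs of $L_{\rho_0}$ is at most $\Omega$ times that of $L$. If $K<2x_0$, then $E_\infty\ge h(x_0)\exp(-4x_0)$. By \eqref{eq:I} and \eqref{eq:tail}, $I_1$ and $I_2$ then exceed positive constants that depend only on $x_0$. Their values without lockdown stay bounded as $y_0\to0$, while $\Omega\to\infty$. So $C_0\le\Omega C(L)$ once $y_0$ is below a threshold that depends only on $x_0$.

(ii) Consider any targets with $C_A(\rho)\le C_0$. By Proposition \ref{pr:A}(ii), $E_0-E_\infty\to0$. By \eqref{eq:I} and $E_\infty\le y+h(x)\le E_0$, both $I_1$ and $I_2$ differ by $o(1)$ from their values without lockdown. The last claim follows from $C_B(\iota^*)\le C_0$.
\end{proof}

\begin{remark}
The right side of \eqref{eq:early} is the economic cost of holding the infected at $i_0$. The baseline calibration of \cite{cpaco} has $x_0=3.528$, $y_0=0.036$, $a<2.3$ and $b<6.4$. The target $m=0.2$ gives
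\[
\gamma C_B\le k(x_0)/m+a(x_0+y_0)+b(y_0^2/2+mx_0)<17,
\]
while $k(x_0)/y_0>21$. Theorem \ref{th:Lambda} therefore applies, with $\eta<0.006$.
\end{remark}

\begin{remark}\label{rem:compare}
Let $i_0\to0$, and then $b\to\infty$ with $a$ fixed. Proposition \ref{pr:lower} gives $\gamma C_{opt}\ge2\sqrt{\lambda b}\,J(E_0)-O(1)$. Optimizing $m$ in $k(x_0)/m+bm(x_0-1+w(m))$ gives $\gamma C_B(\iota^*)\le(2+o(1))\sqrt{b\,k(x_0)(x_0-1)}$. So when congestion dominates, the ratio is asymptotically at most $\sqrt{9/(8\lambda)}<1.085$.

For comparison, when $a=0$ the choice $i^*=0$ in \cite[Proposition 3]{cpaco} gives $\gamma C^*\le2\sqrt{27b/32}\,E_0$. Since $J(e)/e\to\infty$ as $e\to0$, the ratio $C_{opt}/C^*$ is unbounded. For a particular instance, $C^*$ may still certify a smaller gap than our worst-case constants.
\end{remark}

\section{Conclusion}
For the infinite-horizon problem of \cite{cpaco} with $R_0>1$, stabilizing the infected at the best target loses at most a factor $2$, and at most a factor $\Lambda$ in the limit of early intervention. Neither constant can be lowered. Stabilizing the reproduction number can lose a factor of order $1/i_0$. We have not computed the optimal control itself. The corresponding constants for finite horizons, partially effective lockdowns and non-affine lethality remain to be determined.

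\section*{Appendix}
The only numerical information on $\Lambda$ that we use is $\Lambda>1.278$, obtained by taking $z=3$ in \eqref{eq:Lambda}. We also need four elementary facts.
\begin{enumerate}
\item[(F1)] The functions $d$ and $w$ are increasing and concave. The ratio $h(1+z)/z^2=\int_0^1t(1+tz)^{-1}dt$ decreases on $(-1,\infty)$ and equals $1/2$ at $0$. Hence $w(e)\le\sqrt{2e}\le d(e)$, the three are equivalent as $e\to0$, $w(e)/\sqrt e$ decreases, and $d(e)/\sqrt e$ increases.
\item[(F2)] For $x>1$ we have $\frac12(x-1)h'(x)\le h(x)\le(x-1)h'(x)$, because $h'$ is increasing and concave. Also $w(h(x))\ge1-1/x$, because $h(x)-h(1/x)=x-1/x-2\ln x\ge0$.
\item[(F3)] On $(1,\infty)$ the ratio $k/h$ increases and lies in $(\frac12,1)$, because the same holds for $k'/h'=\sqrt x/(1+\sqrt x)$.
\item[(F4)] For $x>1$ we have $\int_1^x\sqrt{h'}\ge\sqrt{\frac89(x-1)h(x)}$, a case of Berwald's inequality. Indeed, with $z=h/((x-1)h')\in[\frac12,1]$, the right side has derivative $\frac{\sqrt2}3(1+z)z^{-1/2}\sqrt{h'}\le\sqrt{h'}$.
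\end{enumerate}

\subsection*{Proof of Proposition \ref{pr:two}}
The case $K=0$ is trivial, so assume $h_1>0$. Put $d_1=x_1-1$ and define $\tau$ by $E_\infty=m+\tau h_1$. Apply \eqref{eq:log} to the given control and, with equality, to Policy B. Since $V(m)=2K$,
\begin{equation}\label{eq:budget}
\int_1^{x_0}h'\Big(\frac1y-\frac1{y_B}\Big)dx\le\ln\frac{E_\infty}m\le\frac{\tau h_1}m .
\end{equation}
On $(1,x_1)$ we have $y_B=m$. On the possibly empty interval $(x_1,x_0)$ we have $y\le E_0-h=y_B\le m$.

\emph{Linear cost.} The left side of \eqref{eq:budget} is at least $-h_1/m$, so $\tau\ge-1$. By (F1), $w(m)\le w(E_\infty)+w(h_1)\le w(E_\infty)+d_1$. Thus $I_1^B\le I_1+x_0-1\le2I_1$.

\emph{Quadratic cost.} Let $\Delta=\int_1^{x_0}(y_B-2y)\,dx$. By \eqref{eq:I} and \eqref{eq:tail},
\begin{equation}\label{eq:diff}
I_2^B-2I_2\le\Delta+\Big(\int_{E_\infty}^mw(e)\,de\Big)_+ .
\end{equation}
Suppose first that $\tau\ge1/2$. The function $\bar d=\min\{d,x_0-1\}$ is concave, nondecreasing and zero at $0$. Using $y\ge(E_\infty-h)_+$ and slicing areas horizontally,
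\[
\int_1^{x_0}y\,dx\ge\int_0^{E_\infty}\bar d(c)\,dc\ge\int_0^m\bar d\big(c+\tfrac{h_1}2\big)dc\ge\frac12\int_0^m\bar d(c+h_1)\,dc=\frac12\int_1^{x_0}y_B\,dx .
\]
So the right side of \eqref{eq:diff} is nonpositive.

Suppose now that $\tau<1/2$, and let $\alpha=32h_1/(9d_1m^2)$. On $(x_1,x_0)$, (F2) gives $\alpha y_B^2\le4h'$, and we claim that
\[
h'\Big(\frac1y-\frac1{y_B}\Big)\ge\alpha\Big(\frac{y_B}2-y\Big).
\]
For $y\ge y_B/2$ this follows from the signs of the two sides. Otherwise it follows from $1/z-1\ge4(\frac12-z)$ with $z=y/y_B$. On $(1,x_1)$ we use $h'/y\ge2\sqrt{\alpha h'}-\alpha y$ and (F4) to get
\[
\int_1^{x_1}h'\Big(\frac1y-\frac1m\Big)dx\ge\alpha\int_1^{x_1}\Big(\frac m2-y\Big)dx+\Big(\frac{32}9-\frac{16}9-1\Big)\frac{h_1}m .
\]
Inserting both estimates in \eqref{eq:budget} yields $\Delta\le md_1(9\tau-7)/16$. For $0\le\tau<1/2$ this is enough. For $\tau<0$, (F1) and Jensen's inequality give
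\[
\int_{E_\infty}^mw(e)\,de\le(m-E_\infty)\sqrt{m+E_\infty}\le m\sqrt{|\tau|h_1}\le md_1\sqrt{|\tau|/2}\le md_1\frac{7+9|\tau|}{16}.
\]
The right side of \eqref{eq:diff} is again nonpositive. \qed

\subsection*{Proof of Proposition \ref{pr:lower}}
The idea is to slice the region under the phase curve along the level sets of a slightly tilted version of $E$. Crossing a level has an economic cost, and postponing the crossing adds area. Let
\[
H(x)=\begin{cases}h(x),&x\ge1,\\ h(x)/\lambda,&x\le1,\end{cases}\qquad
\nu(x)=\begin{cases}\sqrt x/(1+\sqrt x),&x\ge1,\\ 1/2,&x\le1,\end{cases}\qquad Z=H(x)+\frac y\lambda .
\]

\emph{Step 1: the price of lowering $Z$.} We claim that, almost everywhere,
\begin{equation}\label{eq:price}
L\ge\nu(x)\,\frac{-\dot Z}{Z-H(x)} .
\end{equation}
For $x\le1$ the fraction equals $1-u^2\le2L$. For $x=q^2>1$ it equals $1-u^2\tilde x$, where $\tilde x=1+(q^2-1)/23$. So we need $\nu\tilde xu^2-u+1-\nu\ge0$, which holds if $4\nu(1-\nu)\tilde x\ge1$. This condition reads $(q^2-1)/23\ge(q-1)^2/(4q)$, or $4q^2-19q+23\ge0$. The last polynomial has discriminant $-7$, which proves \eqref{eq:price}.

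\emph{Step 2: slicing.} Note that $Z>E_0$ for $t\le0$. The function $M(t)=\min\{E_0,\min_{[0,t]}Z\}$ is nonincreasing and locally Lipschitz. Let $e_*$ be its limit. For $e\in(e_*,E_0)$, let $x_e$ be the value of $x$ at the first time that $Z=e$. Then $H(x_e)<e$. Almost everywhere on $\{\dot M\ne0\}$ we have $M=Z$ and $\dot M=\dot Z$. Integrating \eqref{eq:price} over this set gives
\begin{equation}\label{eq:Kslice}
K\ge\int_{e_*}^{E_0}\frac{\nu(x_e)}{e-H(x_e)}\,de .
\end{equation}
By \eqref{eq:hat} and Fubini's theorem,
\begin{equation}\label{eq:Islice}
\frac{\hat I_2}\lambda\ge\int_0^{E_0}\big|\{x\in(x_\infty,X):H(x)<e<Z\}\big|\,de .
\end{equation}
For $e>e_*$ the set in \eqref{eq:Islice} contains $(x_e,1+d(e))$. For $e<e_*$ we have $Z>e$ at all times and $H(x_\infty)\ge e_*>e$, so the set is the whole interval $(1-w(\lambda e),1+d(e))$. By (F1), its length is at least
\begin{equation}\label{eq:full}
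d(e)+\sqrt\lambda\,w(e)\ge\frac{1+\sqrt\lambda}2\,W'(e)\ge\frac{W'(e)}{1.012}.
\end{equation}

\emph{Step 3: an estimate on one level.} Fix $e>0$ and write $1+d(e)=p^2$ with $p>1$. Then $J^2=\frac89(p-1)^3(p+1)$ and $de/dp=2(p^2-1)/p$, so
\[
N:=J'(e)^2=\frac{2p^2(2p+1)^2}{9(p+1)^3(p-1)} .
\]
We show that every $x$ with $H(x)<e$ satisfies
\begin{equation}\label{eq:Q}
Q(x):=\frac{\nu(x)(p^2-x)}{e-H(x)}\ge N\min\Big\{1,\frac{14\sqrt x}{9p}\Big\}.
\end{equation}
For $x<1$ we have $Q(x)\ge Q(1)$, so we may take $x=q^2$ with $1\le q<p$. The inequality $\ln(p/q)\ge2(p-q)/(p+q)$ gives
\[
\frac1{Q(x)}\le\Gamma(q):=\Big(1+\frac1q\Big)\Big(1-\frac4{(p+q)^2}\Big).
\]
Since $q\Gamma(q)$ increases for $q\ge1$, it suffices to prove $\Gamma(q)\le1/N$ when $q\ge9p/14$.

Put $\alpha=1/p$ and $1/q=\alpha(1+\epsilon)$, so that $0\le\epsilon\le5/9$. Then
\[
\frac4{(p+q)^2}=\alpha^2\Big(1+\frac{\epsilon(4+3\epsilon)}{(2+\epsilon)^2}\Big)\ge\alpha^2\Big(1+\frac56\epsilon\Big).
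\]
Expanding and dropping a nonpositive term, we get
\[
\frac{\Gamma(q)}{1+\alpha}\le1-\alpha^2+\epsilon\alpha\Big(1-\frac{11}6\alpha\Big),
\qquad\text{whereas}\qquad
\frac1{(1+\alpha)N}=1-\alpha^2+(1-\alpha)\frac{(1-\alpha^2)(1+2\alpha)}{2(2+\alpha)^2}.
\]
For $\alpha\ge6/11$ the comparison is immediate. For $\alpha\le6/11$,
\[
\frac59\alpha\Big(1-\frac{11}6\alpha\Big)\le\frac{1-\alpha}9\le(1-\alpha)\frac{(1-\alpha^2)(1+2\alpha)}{2(2+\alpha)^2}.
\]
The first inequality is $55\alpha^2-36\alpha+6\ge0$, whose discriminant is negative. The second is $1+10\alpha-11\alpha^2-18\alpha^3\ge0$. This polynomial is concave on $[0,6/11]$ and positive at both ends. This proves \eqref{eq:Q}.

We deduce that, for every $\mu>0$,
\begin{equation}\label{eq:level}
\frac{\nu(x)}{e-H(x)}+\mu(p^2-x)\ge\min\{2\sqrt{\mu N},\ \mu p^2\}.
\end{equation}
If $Q(x)\ge N$, this is the arithmetic-geometric mean inequality. Otherwise \eqref{eq:Q} shows that $z=x/p^2<1/2$ and $Q(x)\ge\frac{14}9\sqrt z\,N\ge4z(1-z)N$, because $4\sqrt z(1-z)\le8/\sqrt{27}<14/9$. The left side of \eqref{eq:level} is then at least
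\[
z\,\frac{4N}{p^2}+(1-z)\mu p^2\ge2z\cdot2\sqrt{\mu N}+(1-2z)\,\mu p^2,
\]
which is a convex combination of the two terms in the minimum.

\emph{Step 4: summing over levels.} Since $p^2\ge W'(e)$, \eqref{eq:Kslice}--\eqref{eq:full} and \eqref{eq:level} give
\[
K+\frac\mu\lambda\hat I_2\ge\int_0^{E_0}\min\Big\{2\sqrt\mu\,J'(e),\ \frac{\mu W'(e)}{1.012}\Big\}de .
\]
The ratio $W'/J'$ increases with $e$. Indeed, $W'/p=p-(1-w)/p$ increases, and so does $p^2/N=\frac92(p+1)^3(p-1)/(2p+1)^2$. So the second term is the minimum on an interval $(0,e_1)$ and the first is the minimum on $(e_1,E_0)$, for some $e_1\in[0,E_0]$. The integral equals
\[
2\sqrt\mu\,J(E_0)-2\sqrt\mu\,J(e_1)+\frac{\mu W(e_1)}{1.012}\ \ge\ 2\sqrt\mu\,J(E_0)-1.012\,\frac{J(e_1)^2}{W(e_1)},
\]
where the last term is read as zero if $e_1=0$. By (F1),
\[
\frac{(J^2)'}{W'}=\frac89\cdot\frac{p(2p+1)}{(p+1)^2}\cdot\frac d{d+w}
\]
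increases, and hence so does $J^2/W$. Therefore
\[
K+\frac\mu\lambda\hat I_2\ge2\sqrt\mu\,J(E_0)-1.012\,\frac{J(E_0)^2}{W(E_0)} .
\]
The choice $\sqrt\mu=\lambda J(E_0)/\hat I_2$ gives the statement. \qed

\subsection*{Proof of Proposition \ref{pr:Lambda}}
Here $m\ge y_0$, so $h(x_1)=E_0-m$ and $k(x_1)/m=\Lambda K$.

\emph{Linear cost.} We first show that
\begin{equation}\label{eq:key}
(1+2\Lambda c)^{-1/2}\le\Lambda-1+\Lambda\exp(-c)\qquad\text{for all }c\ge0 .
\end{equation}
Let $z=\sqrt{1+2\Lambda c}$. By \eqref{eq:Lambda} and the inequality $1+3\ln z\le c+z^3\exp(-c)$,
\[
z^3+\tfrac32z^2-\tfrac12\le\Lambda z^3(1+\exp(-c))+\Lambda c .
\]
Substituting $\Lambda c=(z^2-1)/2$ and dividing by $z^3$ gives \eqref{eq:key}.

Let $\vartheta=2k(X)/E_0\in(1,2)$ and $c=K/\vartheta$. By (F3), $k(x_1)\le\vartheta(E_0-m)/2$, so $m\le E_0/(1+2\Lambda c)$. By Lemma \ref{lem:phase}, $E_\infty\ge E_0\exp(-2\vartheta c)$. In view of \eqref{eq:hat}, we must show that
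\[
w(m)-\Lambda w(E_\infty)\le(\Lambda-1)(X-1).
\]
We may assume $m>E_\infty$. Then (F1) gives $w(E_\infty)\ge w(m)\sqrt{E_\infty/m}$ and $w(m)\le\sqrt{2m}$. With \eqref{eq:key}, this yields
\[
w(m)-\Lambda w(E_\infty)\le\big(\sqrt{2m}-\Lambda\sqrt{2E_\infty}\big)_+\le\sqrt{2E_0}\,\Big[\Lambda-1+\Lambda\big(\exp(-c)-\exp(-\vartheta c)\big)\Big].
\]
Now $\exp(-c)-\exp(-\vartheta c)=\int_1^\vartheta c\exp(-zc)\,dz\le\frac25\ln\vartheta$, and $\frac25\Lambda\le2(\Lambda-1)$. The square bracket is therefore at most $(\Lambda-1)(1+2\ln\vartheta)\le(\Lambda-1)\vartheta^2$.

It remains to check that $\vartheta^2\sqrt{2E_0}\le X-1$. With $p=\sqrt X$, this reads $\vartheta^{3/2}\le(p+1)/2$. We have $E_0=(p-1)^2+2h(p)$. Also $h(p)\ge3(p-1)^2/(4p+2)$, since the difference vanishes at $1$ and has derivative $(p-1)^3/(p(2p+1)^2)$. Hence $\vartheta\le(2p+1)/(p+2)$, which rearranges to
\[
\frac{p+1}2\ge\frac{1+\vartheta}2\cdot\frac1{2-\vartheta}\ge\sqrt\vartheta\cdot\vartheta .
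\]

\emph{Quadratic cost.} Define
\[
U=\frac{\hat I_2^B}{W(E_0)},\qquad S=\frac{K^B\hat I_2^B}{k(X)(X-1)} .
\]
Proposition \ref{pr:lower} and $K=K^B/\Lambda$ give
\[
\lambda\,\frac{\hat I_2^B}{\hat I_2}\le1.012\,U+\frac9{8\Lambda}S\le1.012\Big(U+\frac78S\Big).
\]
Since $1.012\cdot1.207<1.222<\lambda\Lambda$, it suffices to prove
\begin{equation}\label{eq:US}
U+\tfrac78S\le1.207 .
\end{equation}

Slicing horizontally, $\hat I_2^B=\int_0^m[d(E_0-c)+w(c)]\,dc$. Let $\phi=m/E_0$, $\sigma=1-\phi$, and
\[
D(\phi)=\frac{\hat I_2^B}m=\int_0^1\big[d(E_0-z\phi E_0)+w(z\phi E_0)\big]dz .
\]
Then $U=\phi D(\phi)/D(1)$, and (F3) gives $S\le\sigma D(\phi)/(X-1)$. Bounding $d$ by its tangent at $E_0$ and $w(c)$ by $\sqrt{2c}$, we get
\begin{equation}\label{eq:D}
D(\phi)\le X-1-\frac m{2h'(X)}+\frac23\sqrt{2m}.
\end{equation}
We use \eqref{eq:D} in two ways. Let $\omega=1/(X+\frac49)$. Maximizing over $m$ gives the first bound below. The inequalities $(X-1)h'(X)\le2E_0\le(X-1)^2$ give the second:
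\begin{equation}\label{eq:D2}
\frac{D(\phi)}{X-1}\le1+\frac4{9X}=\frac9{9-4\omega},\qquad
\frac{D(\phi)}{X-1}\le1-\frac\phi4+\frac23\sqrt\phi\le\frac{11}9+\frac\phi4 .
\end{equation}
The first bound and (F2) imply $w(E_0)/D(1)\ge\omega$. The function $D$ is concave, with $D'(1)=w(E_0)-D(1)$. Hence $D(\phi)\le D(1)(1+(1-\omega)\sigma)$, and
\begin{equation}\label{eq:U}
U\le1-\omega\sigma-(1-\omega)\sigma^2 .
\end{equation}

Suppose that $\omega\le0.55$, and let $g(\omega)=\frac{63}{8(9-4\omega)}-\omega$. By \eqref{eq:U} and the first bound in \eqref{eq:D2},
\[
U+\tfrac78S\le1+g(\omega)\sigma-(1-\omega)\sigma^2\le1+\frac{g(\omega)^2}{4(1-\omega)} .
\]
On $[0,0.55]$ the function $g$ is positive and convex, so $g(\omega)^2-0.828(1-\omega)$ is convex. It is negative at both ends, as $g(0)^2<0.766$ and $g(0.55)^2<0.370<0.3726$. This proves \eqref{eq:US}.

Suppose instead that $\omega\ge0.55$. The right side of \eqref{eq:U} is nonincreasing in $\omega$, so $U\le1-0.55\sigma-0.45\sigma^2$. The second bound in \eqref{eq:D2} gives $S\le\sigma(\frac{53}{36}-\frac\sigma4)$. Thus
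\[
U+\tfrac78S\le1+0.739\,\sigma-0.668\,\sigma^2<1.205,
\]
and \eqref{eq:US} holds in this case too. \qed

\subsection*{Proof of Proposition \ref{pr:sharp}}
Fix $G\ge1$ and any $b\ge0$. Let $\varepsilon\to0$, with $a=G/\varepsilon$ and initial states such that
\[
E_0\sim\varepsilon^2/2,\qquad x_0\ge1+\varepsilon^{3/2},\qquad(x_0-1)/\varepsilon\to\chi .
\]
For a fixed $\ell\in(0,1)$, consider the control that waits until $x=1+\varepsilon^{3/2}$, applies $L=\ell$ for a time $2\ln G/(2\ell-\ell^2)$, and is zero afterwards. During the lockdown $\dot x=O(\varepsilon^2)$. So for small $\varepsilon$ the lockdown ends before herd immunity, and $h(x)=O(\varepsilon^3)$ while it lasts. Since $E\ge E_0/G^2$, we have $y/E\to1$ uniformly during the lockdown, and hence $E_\infty/E_0\to G^{-2}$.

By \eqref{eq:I} and (F1), $aI_1\to G\chi+1$ and $I_2\le E_0I_1\to0$. Also $K=2\ln G/(2-\ell)$. Letting $\ell\to0$ after $\varepsilon\to0$, we obtain
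\begin{equation}\label{eq:example}
\limsup_{\varepsilon\to0}\gamma C_{opt}\le G\chi+1+\ln G .
\end{equation}

(i) Take $G\ge2$, $x_0=1+\varepsilon^{3/2}$ and $y_0=\varepsilon^2/2$, so that $\chi=0$. Write the target as $m=q^2\varepsilon^2/2$, with $0<q\le1+o(1)$. By \eqref{eq:KB} and (F1), uniformly in $q$,
\[
\gamma C_B\ge\ln(y_0/m)+aw(m)\ge-2\ln q+Gq-o(1)\ge2+2\ln(G/2)-o(1).
\]
The ratio of $2+2\ln(G/2)$ to the bound $1+\ln G$ in \eqref{eq:example} tends to $2$ as $G\to\infty$.

(ii) Take $h(x_0)=\varepsilon^2/2$ and any $y_0\in(0,\varepsilon^3]$. Then $\chi=1$, and the estimates above are uniform in $y_0$. With $q$ as before, (F3) gives $K^B\ge h_1/(2m)\ge\frac12(q^{-2}-1)$. Hence
\[
\gamma C_B\ge\tfrac12(q^{-2}-1)+G(1+q)-o(1)\ge G+\tfrac32G^{2/3}-\tfrac12-o(1).
\]
Choose $G=z^3$, where $z$ attains the maximum in \eqref{eq:Lambda}, and compare with \eqref{eq:example}. \qed

\subsection*{Proof of Proposition \ref{pr:A}}
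(i) If $\rho<\rho_0$, the linear dynamics of Policy A give $x\ge x_0-\rho y_0/(1-\rho)>\rho$ at all times. Then $L_\rho$ is bounded away from zero and is not admissible.

Let $L_\rho$ be admissible, so that $\rho\ge\rho_0$. While $x>\rho_0$, the phase curve has slope $1/\min\{\rho,x\}-1\le1/\rho_0-1=y_0/(x_0-\rho_0)$. Hence
\[
y\ge y_0\,\frac{x-\rho_0}{x_0-\rho_0}.
\]
Since $y\to0$, this forces $x_\infty\le\rho_0$. By \eqref{eq:I} and \eqref{eq:Omega}, $I_2\ge y_0^2/2+y_0(x_0-\rho_0)/2=\Omega y_0^2/2$.

For $\rho=\rho_0$ the solution is $y=y_0\exp(-t/\Omega)$ and $x-\rho_0=(x_0-\rho_0)\exp(-t/\Omega)$, and $L_{\rho_0}\le(x-\rho_0)/\rho_0$. The three claims follow by integration.

(ii) We may assume $\rho\le x_0$. By \eqref{eq:xy}, both $y$ and $x_0-x$ are at most $y_0\exp(x_0t)$, so $x\to x_0$ uniformly on bounded time intervals. If $\rho$ stayed away from $x_0$ along a sequence, $L_\rho$ would exceed a fixed positive constant on arbitrarily long intervals, and $K$ would diverge. Hence $\rho\to x_0$. While the lockdown is active, $dE/dx=1/\rho-1/x$, so
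\[
0\le E_0-E_\infty\le\int_\rho^{x_0}\Big(\frac1\rho-\frac1x\Big)dx .
\]
The right side tends to zero. \qed

\end{document}
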